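# Exact recovery threshold of hidden lattices: a hierarchy of Rényi divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

A copy of an $n$-vertex graph is hidden in a complete graph whose edge weights are independent, with law $P_n$ on the copy and $Q_n$ elsewhere. We study connected hidden graphs that look locally like a fixed *lattice* $\Gamma$, by which we mean a one-ended vertex-transitive graph of finite degree with finite vertex stabilizers. Nearest neighbor tori of fixed range and any fixed dimension at least two are examples.

For amenable $\Gamma$ and arbitrary $P_n,Q_n$, we show that exact recovery has a sharp threshold at
$$\min\Big\{\Delta_*\delta_1,\ \inf_{s\ge1}\frac{\kappa_s\delta_s}{s}\Big\}=1,\qquad \delta_s=\liminf_{n\to\infty}\frac{D_{s/(s+1)}(P_n\|Q_n)}{\log n}.$$
Here $D_{s/(s+1)}$ is the Rényi divergence of order $s/(s+1)$, $\kappa_s$ is the size of a minimum $(s+1)$-way cut of $\Gamma$, and $\Delta_*$ is the fewest edges destroyed by a finite rearrangement of vertices. For nonamenable $\Gamma$ there is one more term, whose necessity we prove under a continuity assumption on the divergences. If $\Gamma$ has subexponential growth, a polynomial-time algorithm attains the threshold.

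Already for the square lattice, no finite set of Rényi orders describes the threshold. There, exact recovery can be impossible even though almost exact recovery is possible and the truth beats every competitor within $n^c$ edges of it, for some $c>0$.

## 1 Introduction

Many inference tasks ask for a geometric arrangement when only noisy pairwise affinities are available. Examples are separating local from long-range ties in a small-world network [WS98, Kle00], ordering the fragments of a genome, and assembling a jigsaw puzzle.

The limits are known when the arrangement is a ring. Under regularity assumptions on the weights, a hidden Hamiltonian cycle has exact recovery threshold $D_{1/2}=\log n$ [BDTWX20]. Ding, Wu, Xu and Yang [DWXY19] showed that this drops to $2D_{1/2}=\log n$ for the $2k$-nearest neighbor ring with $2\le k\le n^{o(1)}$. They also showed that almost exact recovery is governed by the Kullback–Leibler divergence when $k$ grows slowly.

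These two divergences come from the two ends of the range of possible errors [DWXY19, Remark 1]. The first accounts for competitors that differ from the truth in a few edges, and the second for those that differ in a constant fraction. The usual route to exact recovery in community detection rests on the same dichotomy: find an almost exact estimate, then correct it by local tests [HWX17, Abb18].

We show that beyond dimension one the errors of intermediate size matter as well, and we determine their effect on the threshold.

**Definition 1 (Lattice).** A *lattice* is an infinite, connected, vertex-transitive graph $\Gamma$ of finite degree $d$ such that

1. deleting any finite set of vertices leaves exactly one infinite component;
2. only finitely many automorphisms fix a given vertex.

Connected $n$-vertex graphs $H_n$, given for infinitely many $n$, are *modeled on* $\Gamma$ if, for each $r$ and all large $n$, every rooted $r$-ball of $H_n$ is isomorphic to the rooted $r$-ball of $\Gamma$.

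Every Cayley graph of $\mathbb Z^\nu$, $\nu\ge2$, with a finite generating set is a lattice. So is every such Cayley graph of a noncyclic torsion-free nilpotent group. Condition 2 holds because all automorphisms of these graphs are affine [MMV16]. The honeycomb lattice and the regular hyperbolic tessellations are further examples.

We call $\Gamma$ *amenable* if $\inf|\partial S|/|S|=0$ over finite vertex sets $S$, where $\partial S$ is the edge boundary. It has *subexponential growth* if its $r$-balls have $e^{o(r)}$ vertices. Subexponential growth implies amenability, and it holds for all the examples above except the hyperbolic ones.

**Definition 2 (Hidden lattice recovery).**

**Given:** graphs $H=H_n$ modeled on a fixed lattice $\Gamma$, and distributions $P=P_n$ and $Q=Q_n$.

**Observation:** independent weights $w_e$ on all pairs from $[n]$, with law $P$ on the edges of an unknown copy $x^*$ of $H$ and law $Q$ on the other pairs.

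**Inference problem:** determine $x^*$.

Let $\mathcal X$ be the set of copies of $H$ on $[n]$, viewed as edge sets. An estimator $\hat x$ achieves *exact recovery* if $\mathbb P\{\hat x\ne x^*\}\to0$, and *almost exact recovery* if $\mathbb E|\hat x\triangle x^*|=o(n)$, in both cases uniformly over $x^*\in\mathcal X$.

Let $p,q$ be densities of $P,Q$ with respect to a common measure. For integers $s\ge1$ put
$$I_s=\int p^{\frac s{s+1}}q^{\frac1{s+1}},\qquad D_{s/(s+1)}=-(s+1)\log I_s,\qquad \delta_s=\liminf_{n\to\infty}\frac{D_{s/(s+1)}}{\log n}.$$
Rényi divergence is nondecreasing in its order, so $\delta_s\in[0,\infty]$ is nondecreasing in $s$. Let $\delta_\infty$ be its limit.

The lattice enters through the following constants:

- $\kappa_s$ is the least number of edges whose removal splits $\Gamma$ into at least $s+1$ components;
- $\Delta_*$ is the least number of edges sent to non-edges by a nonidentity permutation that moves finitely many vertices.

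We show that exact recovery is decided by whether the following quantity exceeds one:
$$\Lambda=\min\Big\{\Delta_*\delta_1,\ \ \inf_{s\ge1}\frac{\kappa_s\delta_s}{s},\ \ \frac d2\,\delta_\infty\Big\}.\tag{1}$$

- **Threshold (Theorem 1).** Exact recovery is possible if $\Lambda>1$. It is impossible if $\Lambda<1$, provided that $\Gamma$ is amenable or that the divergences are continuous at order one (Assumption 1).
- **Failure of the local-to-global route (Theorem 2).** On the square lattice, almost exact recovery and local optimality of the truth do not together imply exact recovery.
- **Computation (Theorem 3).** If $\Gamma$ has subexponential growth and $\Lambda>1$, exact recovery is possible in polynomial time.

The middle term of (1) describes a collective error. At polynomially many sites, all the edges of a minimum cut happen to be weak, and $s$ fragments come loose. Exchanging fragments among a few sites may well be unprofitable. But $m$ sites can be reassembled in $(m!)^s$ ways, and when $\kappa_s\delta_s<s$ the data cannot single out the right one.

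A ring has two ends and is not covered by our theorems. Still, evaluating (1) on the infinite $2k$-nearest neighbor line gives $\delta_1$ for $k=1$ and $2\delta_1$ for $k\ge2$, which are the two known thresholds.

The closest general result is due to Hou and Liu [HL26]. They determine the almost exact recovery threshold for a broad class of sparse hidden graphs under regularity assumptions, and they raise the question of a unified understanding of exact recovery. Theorem 1 answers it for lattices. For unweighted graphs, exact recovery has been studied for planted $k$-factors [GSXY25] and for general planted subgraphs [Hul26].

In multi-view planted matching, Wang and Hu [WH26] found an obstruction to exact recovery that is expressed by a Rényi divergence of order $(q-1)/q$. The mechanism of our lower bound is related, since reassembling loose fragments is a planted hypergraph matching problem (see also [ATSZ22, VY26]). Our main work is in the other direction. We prove that no other way of cutting and reassembling the lattice, at any scale, gives a stronger obstruction, and that the reassembly can be done efficiently.

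## 2 Exact recovery

The maximum likelihood estimator (MLE) maximizes $\prod_{e\in x}p(w_e)\prod_{e\notin x}q(w_e)$ over $x\in\mathcal X$. The next assumption is used only in the converse for nonamenable lattices.

**Assumption 1.** $\delta_\infty=\liminf_n D(P_n\|Q_n)/\log n$, where $D$ is the Kullback–Leibler divergence.

**Theorem 1 (Exact recovery).** *Let $H_n$ be modeled on a lattice $\Gamma$, and let $P_n,Q_n$ be arbitrary.*

- *If $\Lambda>1$, then with probability tending to one $x^*$ is the unique maximizer of the likelihood.*
- *If exact recovery is possible, then $\Delta_*\delta_1\ge1$ and $\kappa_s\delta_s\ge s$ for every $s\ge1$. If in addition $\Gamma$ is amenable or Assumption 1 holds, then $\Lambda\ge1$.*

Isolating every vertex of a finite set $S$ takes $(d|S|+|\partial S|)/2$ edges. Hence
$$\inf_s\kappa_s/s\le d/2\qquad\text{if $\Gamma$ is amenable},\tag{2}$$
and in that case the last term of (1) is redundant.

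The following cases are computed in Section 2.5.

**Corollary 1.**

1. *(Nearest neighbor tori.) Let $\Gamma$ join the points of $\mathbb Z^\nu$ at $\ell_\infty$-distance at most $k$, with $\nu,k\ge2$ fixed. Then $\Lambda=2(2k+1)^{\nu-1}\delta_1$ for all $P_n,Q_n$.*
2. *(Gaussian weights.) Let $P_n=\mathcal N(\mu_n,1)$ and $Q_n=\mathcal N(0,1)$. Then Assumption 1 holds, and on every lattice*
$$\Lambda=\min\{d,\Delta_*\}\liminf_n\frac{\mu_n^2}{4\log n}.$$
*For the standard lattice $\mathbb Z^\nu$, the prefactor is $2\nu$.*
3. *(Partial observation.) Let $\Gamma$ be the square lattice. Suppose that each edge of $x^*$ is reported as "unknown" with probability $n^{-\beta_1}$ and each non-edge with probability $n^{-\beta_0}$, where $\beta_0,\beta_1>0$. All other pairs are reported correctly. Then*
$$\Lambda=\min_{s\ge1}\big(2s+\lceil2\sqrt s\,\rceil\big)\Big(\beta_1+\frac{\beta_0}s\Big).\tag{3}$$

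Part 1 shows that the insensitivity to $k$ found in [DWXY19] is special to dimension one.

**Conventions.** We write $B(v,r)$ for balls and $\mathrm{vol}(r)$ for the size of an $r$-ball of $\Gamma$. The letter $K$ denotes constants that may depend on all fixed parameters but not on $n$. We take $n$ large, so that bounded regions of $H$ and of $x^*$ can be identified with regions of $\Gamma$. "W.h.p." means with probability tending to one.

For $W\subset V(H)$ and an injective map $\phi:W\to[n]$, an edge of $H[W]$ is *broken* if its image is not an edge of $x^*$. The *pieces* of $\phi$ are the components of $H[W]$ after the broken edges are removed.

### 2.1 Correctness of the MLE above the threshold

We analyze an auxiliary estimator based on $p$-values. Let $L=\log(p/q)\in[-\infty,\infty]$ and $F(y)=P(L\le y)$. The *cost* of a pair $e$ is
$$a_e=\lfloor-\log F(L(w_e))\rfloor\in\{0,1,\dots,\infty\}.$$
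This one statistic captures all the Rényi orders at once. The second bound below is a version of Arıkan's guessing inequality [Ari96].

**Lemma 1.** *For integers $j\ge0$ and $s\ge1$, we have $P(a\ge j)\le e^{-j}$ and $\mathbb E_Q\,e^{-sa}\le e^{s-D_{s/(s+1)}}$.*

*Proof.* The first bound holds because $P(F(L)\le u)\le u$. Markov's inequality gives $F(y)\le e^{y/(s+1)}I_s$. Therefore
$$\mathbb E_Q e^{-sa}\le e^s\,\mathbb E_QF(L)^s\le e^sI_s^s\,\mathbb E_Qe^{sL/(s+1)}=e^sI_s^{s+1}.\qquad∎$$

Call an injective map $\phi$ from a subset of $V(H)$ to $[n]$ *plausible* if every connected subset $W$ of its domain satisfies
$$\sum_{e\in H[W]}a_{\phi(e)}\le4\log n+6d|W|.$$
A copy $\phi(H)$ is plausible if the bijection $\phi$ is. Our first main lemma, proved in Section 2.4, shows that a plausible copy has only small and scattered defects.

**Lemma 2 (Localization).** *Suppose $d\delta_\infty>2$. There is a constant $M\ge1$ such that, for every fixed $R$, the following hold w.h.p.*

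- *Every isomorphism $H\to x^*$ is plausible.*
- *For every plausible bijection $\phi$, there is an isomorphism $g:H\to x^*$ that differs from $\phi$ in at most $M$ vertices of each $R$-ball.*

It is essential that $M$ does not depend on $R$.

The second main lemma controls how defects exchange vertices. Fix integers $M,N$ and a real $\gamma>0$. A *cell* of a copy $x$ is a nonempty vertex set of diameter at most $N$ in the metric of $x$. Cells are *separated* if their pairwise distances are at least $3$. Call $x$ *typical* if
$$\sum_{C\text{ a cell of }x}\exp\Big(\sum_{e\in x:\ e\cap C\neq\emptyset}a_e\Big)\le n^{1+\gamma}.$$

A *configuration of size* $\ell\ge1$ consists of a family $\mathcal W$ of $\ell$ separated cells of $x^*$ and a family $\mathcal F$ of *fillings*, subject to two rules:

- Each filling is an injective map from a cell of $\mathcal W$ into the union of the cells of $\mathcal W$. It moves at least one and at most $M$ vertices.
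- Distinct fillings have distinct cells and disjoint images. A cell need not have a filling.

Extend a filling $f$ of $C$ by the identity to the neighbors of $C$, and set
$$A(f)=\sum_{e\in x^*:\ e\cap C\ne\emptyset}a_{f(e)},\qquad A(C)=\sum_{e\in x^*:\ e\cap C\ne\emptyset}a_e .$$
Let $s(f)$ be the number of cells other than $C$ that meet $f(C)$, or $1$ if there are none. Thus $1\le s(f)\le M$.

**Lemma 3 (Exchange inequality).** *Suppose $\Lambda>1+\epsilon$ with $\epsilon>0$, and fix $M,N,\gamma$. W.h.p., $x^*$ is typical and every configuration, of every size $\ell$, satisfies*
$$\sum_{f\in\mathcal F}s(f)\big(t_\ell-A(f)+\epsilon\log n\big)\le\sum_{C\in\mathcal W}\big(t_\ell-A(C)\big)+\gamma\ell\log n,\qquad t_\ell=\log\frac n\ell.\tag{4}$$

The proof is in Section 2.3.

*Proof of the sufficiency part of Theorem 1.* Choose $\epsilon>0$ with $\Lambda>1+\epsilon$. Take $M$ from Lemma 2, and set $R=N=2M$ and $\gamma=\epsilon/(2M+2)$. Work on the events of Lemmas 2 and 3, so that $x^*$ is plausible and typical. We claim that every other plausible and typical copy $x$ has strictly larger total cost.

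By Lemma 2, $x=\sigma(x^*)$ for a permutation $\sigma$ that moves at most $M$ vertices in each $2M$-ball of $x^*$. Join two moved vertices when their distance is at most $2$. Each resulting class has at most $M$ vertices, since otherwise $M+1$ of them would lie in one $2M$-ball.

These classes are therefore separated cells $C_1,\dots,C_\ell$, and the restrictions $f_i=\sigma|_{C_i}$ form a configuration. The cost of $x$ minus the cost of $x^*$ is $\sum_i(A(f_i)-A(C_i))$.

Since $x$ is typical, Jensen's inequality gives
$$\sum_i(A(f_i)-t_\ell)_+\le\ell\log\Big(1+\frac1\ell\sum_ie^{A(f_i)-t_\ell}\Big)\le\ell\log(1+n^\gamma)\le2\gamma\ell\log n.$$
Also,
$$s(f_i)(t_\ell-A(f_i))\ge t_\ell-A(f_i)-M(A(f_i)-t_\ell)_+.$$
Substituting these bounds into (4) gives
$$\sum_i\big(A(f_i)-A(C_i)\big)\ge\big(\epsilon-(2M+1)\gamma\big)\ell\log n>0.$$
This proves the claim. Minimizing the cost over plausible and typical copies thus achieves exact recovery.

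Under the uniform prior on $\mathcal X$, the MLE has the smallest error probability, so its error probability tends to zero. A tie for the maximum forces conditional error probability at least $1/2$, so ties also have vanishing probability. By symmetry, the probability that $x^*$ is the unique maximizer is the same for every $x^*$. ∎

### 2.2 Information-theoretic lower bound

We use the uniform prior. The first step locates the weights that are responsible for a given Rényi divergence.

**Lemma 4.** *Fix $s\ge1$ and $0\le\delta<\infty$. If $D_{s/(s+1)}\le\delta\log n$, there is a window $E=\{\tau-1<L\le\tau\}$ whose probability $\rho=P(E)$ satisfies $\rho^{s+1}e^{-\tau}\ge n^{-\delta-o(1)}$.*

*Proof.* We have $I_s=\mathbb E_Pe^{-L/(s+1)}=\mathbb E_Qe^{sL/(s+1)}$. Hence the region $|L|>(\delta+1)\log n$ contributes at most $2n^{-(\delta+1)/(s+1)}\le I_s/2$ to this integral.

The rest is covered by $O(\log n)$ windows, so one window contributes at least $I_s/(K\log n)$. Its contribution is at most $\rho e^{-(\tau-1)/(s+1)}$. Raise this inequality to the power $s+1$. ∎

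*Proof of the necessity part of Theorem 1.* We treat the three terms of (1) in turn.

**Step 1: local rearrangements.** Suppose $\Delta_*\delta_1<1$. Apply Lemma 4 with $s=1$ and use $Q(E)\ge\rho e^{-\tau}$. Along a subsequence, we obtain windows with $(P(E)Q(E))^{\Delta_*}\ge n^{-1+\epsilon}$ for some $\epsilon>0$.

We have $\Delta_*\ge1$ by Lemma 5(b) below. Apply a permutation attaining $\Delta_*$ at each of $\Omega(n)$ distant locations of $x^*$, one location at a time. Each resulting competitor loses $\Delta_*$ edges and gains $\Delta_*$ edges, and these sets of pairs are disjoint for different locations.

By independence, w.h.p. there are $\Omega(n^\epsilon)$ locations at which all $2\Delta_*$ weights lie in $E$. Each gives a competitor whose likelihood is at least $e^{-\Delta_*}$ times that of $x^*$. The posterior mass of $x^*$ therefore tends to zero in probability, and so does the success probability of every estimator.

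**Step 2: multiway cuts.** Suppose $\kappa_s\delta_s<s$, and write $\kappa=\kappa_s$. Along a subsequence, Lemma 4 gives windows with
$$(e^\tau/\rho)^\kappa\le(n^{1-\epsilon}\rho^\kappa)^s\tag{5}$$
for some $\epsilon>0$. Since $\rho\le e^\tau Q(E)\le e^\tau$, this implies $n\rho^\kappa\ge n^\epsilon$.

Take a cut of $\Gamma$ attaining $\kappa_s$. By minimality and one-endedness, it leaves exactly $s$ finite components $S_1,\dots,S_s$, and every cut edge meets one of them. Choose $\lfloor n/K\rfloor$ copies of $S_1\cup\dots\cup S_s$ in $H$, with their cuts, at pairwise distance at least $3$. Call these copies *sites*.

Generate the data as follows. Let $x^*=\phi^*(H)$ for a uniform bijection $\phi^*$. Mark each cut edge $e$ of each site independently with probability $\rho$. Draw $w_{\phi^*(e)}$ from $P(\cdot\mid E)$ if $e$ is marked and from $P(\cdot\mid E^c)$ otherwise. Draw all other weights as usual.

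W.h.p., at least $m=\lfloor n\rho^\kappa/(2K)\rfloor$ sites have all their cut edges marked. Condition on such marks, and select the first $m$ of these sites.

Let $G$ be the group of order $(m!)^s$ that, independently for each $j$, permutes the $m$ selected copies of $S_j$ and fixes all other vertices. No nonidentity $g\in G$ is an automorphism of $H$. Indeed, by connectivity some moved vertex $v$ has a fixed neighbor. That neighbor cannot also be adjacent to $g(v)$, which lies in another site. So the graphs $g(H)$, $g\in G$, are distinct.

Write $\phi^*=\psi\circ g$, where $\psi$ is a uniform bijection and $g$ is an independent uniform element of $G$. Reveal $\psi$, and let $\mu_g$ be the conditional law of the weights.

Replacing the laws of the $\kappa m$ selected cut edges by $Q$ turns $\mu_g$ into a law $\mu_0$ that does not depend on $g$. Moreover, $d\mu_g/d\mu_0\le(e^\tau/\rho)^{\kappa m}$. By (5), every estimator has conditional success probability
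$$\frac1{|G|}\sum_g\mu_g\{\hat x=\psi g(H)\}\le\frac{(e^\tau/\rho)^{\kappa m}}{(m!)^s}\le\Big(\frac{e\,n^{1-\epsilon}\rho^\kappa}m\Big)^{sm}\to0.$$

**Step 3: the last term.** For amenable $\Gamma$, (2) shows that nothing remains to be proved.

In general, connectivity gives $|\mathrm{Aut}(H)|\le nd^n$, so $\log|\mathcal X|\ge n\log n-O(n)$. Comparison with the law in which all weights are drawn from $Q$ bounds the mutual information between $x^*$ and $w$ by $\frac{dn}2D(P\|Q)$. By Fano's inequality, exact recovery requires $\frac d2\liminf D(P\|Q)/\log n\ge1$. Under Assumption 1 this says $d\delta_\infty/2\ge1$. ∎

### 2.3 Counting configurations

*Proof of Lemma 3.* Let $\mathcal E$ be the event that every edge of $x^*$ has cost at most $2\log n$. By Lemma 1, $\mathcal E$ holds w.h.p., and
$$\mathbb E_P[e^a;\ a\le2\log n]\le1+2\log n.\tag{6}$$
There are at most $Kn$ cells, each meeting at most $K$ edges. So (6) and Markov's inequality show that $x^*$ is typical w.h.p.

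Fix a configuration and a filling $f$ of a cell $C$. We first bound from below the number of edges that $f$ sends to non-edges.

- If $f(C)=C$, then $f$ is a nonidentity permutation of a bounded region. It breaks at least $\Delta_*$ edges.
- Otherwise, $f(C)$ meets $s=s(f)$ other cells $C'$. By separation, no vertex of $C'$ is adjacent to a different cell or to a neighbor of $C$. So every edge leaving $f^{-1}(C')$ is broken. Read in $\Gamma$, the broken edges cut off $s$ disjoint nonempty finite sets, and there are at least $\kappa_s$ of them.

By Lemma 1 and $\Lambda>1+\epsilon$, for large $n$ and all $s\le M$,
$$(\mathbb E_Qe^{-a})^{\Delta_*}\le n^{-(1+\epsilon)},\qquad(\mathbb E_Qe^{-sa})^{\kappa_s}\le n^{-s(1+\epsilon)}.\tag{7}$$

The fillings, together with the identity outside all cells, form an injective map. Hence the images of all broken edges are distinct non-edges of $x^*$. Their costs are independent of each other and of the edges of $x^*$. Also, no edge of $x^*$ meets two cells.

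Let $X$ be the left side of (4) minus $\sum_C(t_\ell-A(C))$. Discard the costs of unbroken edges from each $A(f)$, which can only increase $X$. Then (6) and (7) give
$$\mathbb E[e^X;\mathcal E]\le\Big(\frac\ell n\Big)^\ell(1+2\log n)^{K\ell}\prod_{f\in\mathcal F}\ell^{-s(f)}.$$

There are at most $(Kn/\ell)^\ell$ choices of $\mathcal W$. There are at most $(M+1)^\ell$ ways to specify which cells are filled and the values $s(f)$. Each filling then has at most $K\ell^{s(f)}$ possibilities: choose the cells that it draws from, and then one of boundedly many maps.

The powers of $n/\ell$ and of $\ell$ cancel. By Markov's inequality, the probability that $\mathcal E$ holds and (4) fails for some configuration is at most
$$\sum_{\ell\ge1}\big(K(1+2\log n)^Kn^{-\gamma}\big)^\ell\to0.\qquad∎$$

### 2.4 Localizing the errors

We begin with three deterministic facts. Part (a) is proved by Mader's argument [Mad71].

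**Lemma 5.** *Let $\Gamma$ be a lattice.*

*(a) Every nonempty proper vertex set has at least $d$ boundary edges. Hence $\kappa_1=d$ and $\kappa_s\ge d(s+1)/2$. There is $r_2$ such that the ends of every edge are joined by $d$ edge-disjoint paths of length at most $r_2$.*

*(b) There are $r_0<r_1$ with the following properties. An automorphism is determined by its values on any $r_0$-ball. If $Y$ is connected and a map $\phi$ into $\Gamma$ is an injective homomorphism on $B(u,r_1)$ for every $u\in Y$, then $\phi$ agrees on $Y$ with an automorphism.*

*(c) For every $t$ there is $M$ such that, for every $R$, some $R_1$ has the following property. For all $v$ and all sets $T$ of at most $t$ vertices, all but at most $M$ vertices of $B(v,R)$ lie in one component of $B(v,R_1)\setminus T$.*

*Proof.* (a) By one-endedness, a set with finite boundary is finite or cofinite. Among the finite nonempty sets that minimize $|\partial S|$, take a smallest one, $S$.

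Suppose that $g$ is an automorphism and $gS$ meets $S$. The inequality $|\partial(S\cap gS)|+|\partial(S\cup gS)|\le2|\partial S|$ shows that $S\cap gS$ is also a minimizer, so $gS=S$. By transitivity, $\Gamma[S]$ is therefore regular, of some degree $j\le\min\{d,|S|\}-1$. Thus $|\partial S|\ge(j+1)(d-j)\ge d$.

Menger's theorem gives the paths. Their lengths can be bounded uniformly because there are finitely many orbits of edges.

(b) The radius $r_0$ exists because stabilizers are finite. We claim that for some $r_1$, every injective homomorphism $B(u,r_1)\to\Gamma$ agrees on $B(u,r_0+1)$ with an automorphism.

Otherwise, normalize counterexamples of growing radius so that they fix $u$, and take a pointwise limit along a subsequence. The limit is an injective homomorphism $\Gamma\to\Gamma$. It is an automorphism because $\Gamma$ is regular and connected, which is a contradiction.

Each $u\in Y$ now determines an automorphism. For adjacent $u,u'$, the two automorphisms agree on $B(u,r_0)$ and so coincide.

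(c) We first bound, in terms of $t$, the number of vertices outside the infinite component of $\Gamma\setminus T$. Suppose that this number tends to infinity along a sequence of sets $T$. After passing to a subsequence, each $T$ is covered by at most $t$ balls of a fixed radius $r$, whose centers have pairwise distances tending to infinity.

Let $\hat B(u)$ be the complement of the infinite component of $\Gamma\setminus B(u,r)$. It is finite, and its outside neighbors can be joined to one another by paths of bounded length that avoid it. Once the centers are far enough apart, every path can be rerouted around the sets $\hat B(u)$. The complement of their union is then connected and omits at most $t|\hat B(u)|$ vertices. This contradiction gives the bound, which we call $M$.

Now fix $v$ and $R$. If no $R_1$ works, take a pointwise limit $T$ of counterexamples as $R_1\to\infty$. All but at most $M$ vertices of $B(v,R)$ are joined to one another by finitely many paths avoiding $T$. These paths eventually avoid the counterexamples as well, a contradiction. ∎

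An *$R$-chart at* $v\in V(H)$ is the restriction to $B(v,R)$ of an injective homomorphism $B(v,R+r_1)\to x^*$. By Lemma 5(b), a chart read in $\Gamma$ is the restriction of an automorphism.

**Lemma 6.** *For every $b$ there is $M\ge1$ such that, for each sufficiently large $R$, some $R'\ge R+r_2$ satisfies the following for large $n$.*

*(a) An injective map on $B(v,R')$ that breaks at most $b$ edges differs from some $R$-chart at $v$ in at most $M$ vertices of $B(v,R)$.*

*(b) Let $u,v$ be equal or adjacent. If $R$-charts at $u$ and $v$ differ in at most $4M$ vertices of $B(v,R-1)$, they agree wherever both are defined.*

*Proof.* (a) Let $T$ consist of the vertices within distance $r_1$ of an end of a broken edge. Then $|T|\le2b\,\mathrm{vol}(r_1)$. Apply Lemma 5(c) with $t=2b\,\mathrm{vol}(r_1)$, take $R'\ge R_1+r_1$, and let $Y$ be the component that it provides.

The map is an injective homomorphism on $B(u,r_1)$ for each $u\in Y$. It sends the union of these balls to a connected, hence bounded, region of $x^*$. By Lemma 5(b), it agrees on $Y$ with an automorphism, which gives the chart.

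(b) For large $R$, the ball $B(v,R-1)$ contains $4M+1$ disjoint $r_0$-balls. The two charts agree on one of them, so they come from the same automorphism. ∎

The next lemma shows that plausible maps satisfy the hypothesis of Lemma 6. Its second part is needed only for the algorithm.

**Lemma 7.** *Suppose $d\delta_{s_0}>2\lambda$ for some integer $s_0$ and some $\lambda>1$. Put $b_0=\lceil d(2s_0+2)/(\lambda-1)\rceil$, and fix $R'$.*

*(a) W.h.p., every plausible bijection breaks at most $b_0$ edges in each $R'$-ball.*

*(b) If $\Gamma$ has subexponential growth, there is $R''$ such that w.h.p., for every $v$, every plausible map on $B(v,R'')$ breaks at most $b_0$ edges in $B(v,R')$.*

*Proof.* Fix a constant $J$. We claim that w.h.p. every plausible map on a connected set $W$, with $b$ broken edges, $c$ pieces and $|W|\le J(b+1)$, satisfies
$$2\lambda b/d\le c+4s_0+2.\tag{8}$$

There are at most $nd^{2j}$ connected sets of size $j$. Given $W$ and the broken edges, a map is determined by the image of one vertex per piece and by at most $d$ choices for each other vertex. So at most $K^{b+1}n^{1+c}$ maps have given values of $b$ and $c$.

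Choose $\theta$ with $2\lambda/d<\theta<\delta_{s_0}$. Apply Lemma 1 and Markov's inequality to the costs of the images of the broken edges. Each map is then plausible with probability at most $K^{b+1}n^{4s_0-\theta b}$. Summing over the pairs $(b,c)$ that violate (8) gives at most
$$n^{-1}\sum_{b\ge0}K^{b+1}n^{-(\theta-2\lambda/d)b}\to0.$$
This proves the claim. Note that if $c\le1+2b'/d$ for some $b'$, then (8) gives
$$\lambda b\le b'+(\lambda-1)b_0.\tag{9}$$

(a) We may assume $R'\ge r_2$. Let $W$ be a connected component of the set of vertices within distance $2R'$ of a broken edge. All the broken edges in any one $R'$-ball lie in a single such $W$. If $W$ contains $b$ broken edges, then $|W|\le2\,\mathrm{vol}(2R')\,b$.

Suppose that the restriction of the map to $W$ has $c\ge2$ pieces. Then each piece has an edge to another piece, and this edge is broken. The $d$ paths of Lemma 5(a) between its ends stay in $W$, and each leaves the piece by a broken edge. Hence $dc\le2b$.

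In all cases, therefore, (9) holds with $b'=b$. This gives $b\le b_0$.

(b) Let $b(r)$ be the number of broken edges in $B(v,r)$. For $r+r_2\le R''$, restrict the map to $B(v,r+r_2)$, and let $W$ be the union of the $c$ pieces that meet $B(v,r)$. The set $W$ is connected, has at most $\mathrm{vol}(R'')$ vertices, and contains at least $b(r)$ broken edges.

If $c\ge2$, each of these pieces has an edge inside $B(v,r)$ to another piece. As in (a), we get $dc\le2b(r+r_2)$. So (9) yields
$$b(r+r_2)-b_0\ge\lambda\,(b(r)-b_0).$$
By subexponential growth, we can choose $j$ with $\lambda^j>d\,\mathrm{vol}(R'+jr_2)$. Put $R''=R'+jr_2$. If $b(R')>b_0$, then $b(R'')\ge\lambda^j$, which exceeds the number of edges in $B(v,R'')$. ∎

*Proof of Lemma 2.* Lemma 1 gives $\mathbb E_Pe^{a/2}\le2$. Thus $x^*$ fails to be plausible with probability at most
$$\sum_{j\ge1}nd^{2j}\,2^{dj}\,n^{-2}e^{-3dj}=O(1/n).$$

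Choose $s_0$ and $\lambda$ as in Lemma 7, and take $M$ from Lemma 6 with $b=b_0$. It suffices to treat large $R$. Let $\phi$ be a plausible bijection. By Lemmas 7(a) and 6(a), each $v$ has an $R$-chart $g_v$ that differs from $\phi$ in at most $M$ places. By Lemma 6(b), the charts at adjacent vertices agree on their common domain.

Define $g(v)=g_v(v)$. Following shortest paths shows that $g=g_v$ on all of $B(v,R)$. So $g$ is a locally injective homomorphism between connected $d$-regular graphs on $n$ vertices. It is therefore surjective, and hence an isomorphism. ∎

### 2.5 Evaluating the threshold

*Proof of Corollary 1.*

1. Swapping $0$ and the first basis vector breaks $2(2k+1)^{\nu-1}$ edges. For the reverse bound, take a nonidentity permutation with finite support. It changes some coordinate of some vertex; call this coordinate the height.

   Let $v$ be a highest vertex whose height changes. All higher levels are mapped onto themselves, so $v$ moves down. Its $(2k+1)^{\nu-1}$ edges to the level $k$ steps above it are broken. A lowest such vertex gives as many further broken edges.

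   Thus $\Delta_*=2(2k+1)^{\nu-1}$. For $k\ge2$ this is at most $d/2$, since $d=(2k+1)^\nu-1$. By Lemma 5(a), all other terms of (1) are at least $d\delta_1/2$.

2. Here $D_{s/(s+1)}=\frac s{s+1}\mu_n^2/2$ and $D(P\|Q)=\mu_n^2/2$. The formula follows from $\kappa_1=d$ and $\kappa_s\ge d(s+1)/2$.

   In the standard lattice, take any of the $2\nu$ unit directions $e$ and a moved vertex $v$ that maximizes $\langle v,e\rangle$. The vertex $v+e$ is fixed, as are all its neighbors other than $v$. So the edge from $v$ to $v+e$ is broken. This gives $\Delta_*\ge2\nu=d$.

3. Here $\delta_s=s\beta_1+\beta_0$, and $\Delta_*\ge4=\kappa_1$. It remains to show that $\kappa_s=2s+\lceil2\sqrt s\,\rceil$, a variant of the perimeter formula in [HH76].

   Given a cut, choose one vertex in each of $s$ finite components. These vertices occupy $i$ rows and $j$ columns, with $ij\ge s$. A row or column containing $u\ge1$ of them contains at least $u+1$ cut edges. So the cut has at least $2s+i+j\ge2s+\lceil2\sqrt s\,\rceil$ edges.

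   For equality, take an $i\times j$ box with $i+j=\lceil2\sqrt s\,\rceil$ and $|i-j|\le1$. Isolate its first $s$ vertices in row order. ∎

## 3 Almost exact recovery and local optimality

**Theorem 2.** *Let $H_n$ be modeled on a lattice.*

1. *If $d\delta_\infty>2$, almost exact recovery is possible.*
2. *If $\min\{d,\Delta_*\}\delta_1>1$, there is $c>0$ such that w.h.p. $x^*$ has strictly larger likelihood than every $x\in\mathcal X$ with $0<|x^*\setminus x|\le n^c$.*
3. *Let the lattice be the square lattice. For every $s_1$, there are weight distributions that satisfy both conditions above, as well as $\kappa_s\delta_s>s$ for all $s\le s_1$, and for which exact recovery is impossible.*

For a concrete case, take $\beta_1=1/100$ and $\beta_0=1/4$ in (3). Then $\delta_\infty=\infty$, and the term $s=1$ equals $1.04$. The term $s=4$, which corresponds to dissolving $2\times2$ blocks, equals $0.87$.

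*Proof.* 1. Output any plausible copy. By Lemma 2 and averaging over balls, w.h.p. it is obtained from $x^*$ by moving at most $Mn/\mathrm{vol}(R)$ vertices. The radius $R$ is arbitrary, and the error is always at most $dn$. So the expected error is $o(n)$.

2. Put $\kappa=\min\{d,\Delta_*\}$. Following the strategy of [DWXY19, Lemmas 2 and 3], we show that missing edges occur in groups. Lemma 6 is deterministic, so we may apply it with $b=\kappa$ to the identity map $\phi:x^*\to x$. The broken edges are now those of $x^*\setminus x$. Put $h=(r_2+1)M$ and take $R>(M+1)h$.

Suppose that $v$ is an end of a broken edge and that $B(v,R')$ contains fewer than $\kappa$ broken edges. Let $g$ be the chart from Lemma 6(a). Fewer than $d$ edges are broken, so Lemma 5(a) shows that $\phi$ sends adjacent vertices of $B(v,R)$ to vertices at distance at most $r_2$.

Every $u\in B(v,R)$ is at most $M$ steps, inside this ball, from a vertex where $\phi=g$. Hence $\phi(u)$ is within distance $h$ of $g(u)$.

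By the pigeonhole principle, $\phi=g$ on some annulus $B(v,r+h)\setminus B(v,r)$ with $1\le r\le R-h$. Injectivity then forces $g^{-1}\phi$ to permute $B(v,r)$. This permutation breaks at least one edge and fewer than $\Delta_*$ edges, a contradiction.

So every missing edge has at least $\kappa$ missing edges, itself included, within a bounded distance. If $\Delta$ edges are missing, they form at most $\Delta/\kappa$ connected sets in an auxiliary graph of bounded degree. There are thus at most $K^\Delta n^{\Delta/\kappa}$ choices of $x^*\setminus x$.

By regularity, the edges of $x\setminus x^*$ join ends of missing edges, which leaves at most $(2\Delta)^{2\Delta}$ choices for them. Each competitor is at least as likely as $x^*$ with probability at most $I_1^{2\Delta}=e^{-\Delta D_{1/2}}$. The sum over $1\le\Delta\le n^c$ tends to zero if $2c<\delta_1-1/\kappa$.

3. Use the model of Corollary 1(3), in which $\delta_\infty=\infty$. Here $s/\kappa_s<1/2$ for all $s$, and $s/\kappa_s\to1/2$. Choose $\beta_0$ with $\max_{s\le s_1}s/\kappa_s<\beta_0<1/2$. Then choose $s$ with $\kappa_s\beta_0<s$, and finally $\beta_1>0$ so small that $\kappa_s(s\beta_1+\beta_0)<s$. Apply Theorem 1. ∎

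## 4 An efficient recovery algorithm

We assume that the densities $p,q$ and the distribution function $F$ can be evaluated, so that likelihoods and costs are available.

**Theorem 3.** *Let $\Gamma$ be a lattice of subexponential growth, and let $0<\epsilon\le1$. There is an algorithm with running time $n^{O_{\Gamma,\epsilon}(1)}$ that achieves exact recovery whenever $H_n$ is modeled on $\Gamma$ and $\Lambda>1+\epsilon$.*

The algorithm first finds a rough labeling of every ball. It then repeatedly freezes thin walls and solves a packing problem in the cells between them. The reward for filling a cell rises from round to round, and each round halves a bound on the number of errors.

Each packing problem is solved by local search, as in [AH98]. The point of the analysis is that local search loses a factor $s(f)$ on a filling $f$, and this is exactly the factor that the exchange inequality (4) supplies.

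### 4.1 The algorithm

The walls come from ball growing [Awe85] combined with multiplicative weights.

**Lemma 8.** *Suppose that $\Gamma$ has subexponential growth. For every $\eta>0$ there is $R$ such that one can compute, in polynomial time, sets $Z_1,\dots,Z_T\subset V(H)$, called walls, with the following properties.*

- *Each vertex lies in at most $\eta T$ walls.*
- *The complement of each wall is partitioned into separated cells $C$, each contained in a ball $B(v_C,R)$.*

*Proof.* Give the vertices positive masses $\xi$, and start with $U=V(H)$. Choose a heaviest $v\in U$ and the least $i\ge0$ with
$$\xi(U\cap B(v,2i+2))\le(1+\eta/3)\,\xi(U\cap B(v,2i)).$$
Then $(1+\eta/3)^i\le\mathrm{vol}(2i)$, so $i$ is bounded. Make $U\cap B(v,2i)$ a cell, put the rest of $U\cap B(v,2i+2)$ in the wall, and remove both from $U$. Repeat until $U$ is empty. The cells are separated, and the wall carries at most an $\eta/3$ fraction of the mass.

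Begin with unit masses and construct $T=\lceil3\eta^{-1}\log n\rceil$ walls, doubling the masses on each new wall. The final total mass is at most $n(1+\eta/3)^T\le e^{2\eta T/3}\le2^{\eta T}$. So no mass is doubled more than $\eta T$ times. ∎

Choose the constants in the following order.

- By (2), pick $s_0$ with $\kappa_{s_0}/s_0\le(1+\epsilon/2)d/2$. Then Lemma 7 applies with $\lambda=(1+\epsilon)/(1+\epsilon/2)$.
- Take $M$ from Lemma 6 with $b=b_0$.
- Set $\gamma=\epsilon/8$, $h=\lceil4/\gamma\rceil$ and $\eta=\gamma/(100M^2(d+2))$.
- Take $R$ large enough for Lemmas 6 and 8, then $R'$ from Lemma 6 and $R''$ from Lemma 7(b). Put $\Theta=\mathrm{vol}(R)+1$.

All of them depend only on $\Gamma$ and $\epsilon$.

**Algorithm 1.**

**Step 1 (rough labels).** For each $v\in V(H)$, let $\mathcal L_v$ be the list of restrictions to $B(v,R)$ of plausible maps on $B(v,R'')$. Fix a spanning tree of $H$ with root $o$. Make one run of what follows for each $\phi_o\in\mathcal L_o$.

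Moving down the tree, choose $\phi_v\in\mathcal L_v$ that differs from its parent's map in at most $2M$ vertices of their common domain. Abandon the run if no such map exists.

**Step 2 (repair).** Start with any map $\pi:V(H)\to[n]$. For $m=n,n/2,n/4,\dots$, as long as $m\ge1$, put
$$t=\lceil\log(n/m)+4\gamma\log n\rceil$$
and do the following for each wall $Z$.

1. For each cell $C$, consider the injective maps $f:C\to[n]\setminus\pi(Z)$ that differ from $\phi_{v_C}$ in at most $M$ places. The *value* $\omega(f)$ is $t$ minus the cost of the edges meeting $C$, labeled by $f$ on $C$ and by $\pi$ on $Z$. The maps of positive value are the *candidates*.
2. A *packing* is a set of candidates with distinct cells and disjoint images. Start from the packing formed by those restrictions $\pi|_C$ that are candidates and whose images meet $\pi(C')$ for no other cell $C'$.
3. As long as this can increase the total value, insert a packing of at most $\Theta h$ candidates and delete the members that conflict with it.
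4. Define $\pi_Z$ by the final packing on its cells, by $\phi_{v_C}$ on every other cell $C$, and by $\pi$ on $Z$.

End the round by replacing $\pi$ with the vertexwise plurality of the maps $\pi_Z$.

**Step 3 (selection).** Among the runs that end with a bijection $\pi$, return the copy $\pi(H)$ of largest likelihood.

All lists and searches have polynomial size. Values are integers at most $t\le2\log n$, so each local search makes at most $nt$ moves. The total running time is therefore polynomial.

### 4.2 Proof of correctness

*Proof of Theorem 3.* Work on the events of Lemmas 2 and 7(b), and on the event of Lemma 3 with parameters $2M$, $2R$ and $\gamma$. Assume also that $x^*$ is the unique maximizer of the likelihood. The rest of the proof is deterministic.

Identify $H$ with $x^*$ by an isomorphism, and consider the run in which $\phi_o$ is the identity. It suffices to show that this run ends with the identity.

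**Step 1: every $\phi_v$ moves at most $M$ vertices.** Suppose that this holds for the parent of $v$. Then the identity is an allowed choice at $v$, so the run continues.

Any allowed choice is within $M$ places of a chart at $v$, by Lemmas 7(b) and 6(a). That chart differs from the identity in at most $4M$ vertices of $B(v,R-1)$. By Lemma 6(b), it is the identity.

It follows that each candidate moves at most $2M$ vertices. We now show that a round which starts with at most $m$ errors ends with at most $m/2$.

**Step 2: the exchange inequality for packings.** Fix a wall $Z$, and let $z\le m$ be the number of errors of $\pi$ on $Z$. Call a cell $C$ *spoiled* if any of the following holds:

- $C$ is adjacent to a wall error;
- $C$ contains the label $\pi(u)$ of a wall error $u$;
- $A(C)\ge t$.

Since $x^*$ is typical, at most $n^{1+\gamma}e^{-t}\le mn^{-\gamma}$ cells are of the last kind. On an unspoiled cell, the identity is a candidate and has value $t-A(C)$.

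Call a candidate spoiled if its cell is spoiled or its image meets $Z$. In the latter case the image contains a wall vertex $u$ with $\pi(u)\ne u$. So both the number of spoiled cells and the number of spoiled members of any packing are at most
$$\zeta=(d+2)z+mn^{-\gamma}\le(d+3)m.$$

Given a packing, let $\mathcal W$ be the set of cells whose identity map is not a member, and put $\ell=|\mathcal W|$. Let $\mathcal F$ be the set of nonidentity members, with $s(f)\le2M$ defined as before. Let $\omega(C)$ be the value of the identity on $C$, or $0$ if it is not a candidate.

The images of members of $\mathcal F$ avoid all cells outside $\mathcal W$. So $\mathcal W$ and the unspoiled members of $\mathcal F$ form a configuration, and these members have $\omega(f)=t-A(f)$.

Suppose that $mn^{-\gamma}\le\ell\le mn^\gamma$. Then $3\gamma\log n\le t-t_\ell\le\epsilon\log n$. Apply (4), allowing an error of $t$ for each spoiled cell and $2Mt$ for each spoiled member. We obtain
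$$\sum_{f\in\mathcal F}s(f)\,\omega(f)+2\gamma\ell\log n\le\sum_{C\in\mathcal W}\omega(C)+6M\zeta\log n.\tag{10}$$

**Step 3: the search keeps $\ell\le mn^\gamma$.** Let $\omega^*$ be the sum of $\omega(C)$ over all cells. In the initial packing, each cell of $\mathcal W$ is spoiled, contains an error of $\pi$, or contains the label of an error. So initially $\ell\le\zeta+2m$.

The total value never decreases, so it is always at least $\omega^*-2(\zeta+2m)\log n$. On the other hand, when (10) applies, the total value is at most $\omega^*-(2\gamma\ell-6M\zeta)\log n$.

Hence every packing visited with $\ell\le mn^\gamma$ in fact has $\ell\le Km$. One move increases $\ell$ by at most $\Theta^2h$. Since $Km+\Theta^2h\le mn^\gamma$ for large $n$ and all $m\ge1$, the search never leaves the range $\ell\le mn^\gamma$.

**Step 4: local optimality.** We claim that the final packing satisfies
$$\sum_{C\in\mathcal W}\omega(C)\le\sum_{f\in\mathcal F}s(f)\,\omega(f)+\frac{2t\ell}h.\tag{11}$$

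For each $f\in\mathcal F$ whose image meets another cell, draw one link from the cell of $f$ to one such cell. Every cell is the origin of at most one link. So each component of the resulting multigraph on $\mathcal W$ is a tree plus at most one link. Its degrees are at most $\Theta$, because images are disjoint.

Partition $\mathcal W$ as follows. A component with at most $h$ cells is one part. In a component with $j>h$ cells, root a spanning tree and repeatedly detach a smallest subtree of descendants that has at least $h$ cells. Any remainder is one more part.

Each part has at most $\Theta h$ cells. At most $j/h+1\le2j/h$ links are cut in a component of size $j>h$, so at most $2\ell/h$ links are cut in all.

Inserting the identity candidates of one part is an allowed move. Their total value is therefore at most that of the members with which they conflict, and all these members lie in $\mathcal F$.

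A member $f$ conflicts only with its own cell and the cells met by its image. These cells lie in at most $s(f)$ parts unless the link of $f$ is cut, in which case they lie in at most $s(f)+1$ parts. Summing over the parts proves (11).

**Step 5: contraction.** Since $2t/h\le\gamma\log n$, inequalities (10) and (11) give $\ell\le6M\zeta/\gamma$. The same bound holds trivially if $\ell<mn^{-\gamma}$. Thus $\pi_Z$ has at most
$$z+2M\ell\le z+12M^2\zeta/\gamma$$
errors.

By Lemma 8, the average of $z$ over the walls is at most $\eta m$. So the average number of errors of $\pi_Z$ is at most
$$\eta m+\frac{12M^2}\gamma\big((d+2)\eta m+mn^{-\gamma}\big)\le\frac m4.$$
The plurality is wrong at a vertex only if at least half of the maps $\pi_Z$ are wrong there. It therefore has at most $m/2$ errors.

The initial map has at most $n$ errors, so the final map has fewer than one. This run returns $x^*$, and the selection step chooses it. ∎

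### 4.3 Discussion

Our results concern a fixed lattice and do not cover the boundary case $\Lambda=1$. The exponent of the running time is large, and our bound on it grows as $\Lambda$ approaches one. We do not know whether a fixed exponent suffices.

For lattices of exponential growth we give no efficient algorithm, since Lemmas 7(b) and 8 both use the growth assumption. It would also be interesting to find the threshold when vertex stabilizers are infinite, where Lemma 6 can fail.
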